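# Near-Optimal Search by Multiple Robots: A Proof Without Submodularity

Claude

*Autonomous unpublished manuscript*

**Abstract—** Hollinger and Singh showed that robots which search for a non-adversarial target, and plan optimally one after another to depth $d$, collect expected reward at least $(\mathrm{OPT}-R\gamma^{d+1})/2$. Here a first capture at time $t$ is worth $R\gamma^t$, and OPT is the value of the best set of fixed paths. Their proof shows that the objective is submodular and then invokes a theorem on greedy submodular maximization. We give a proof that needs neither step: fix the target's path, consider the optimal searcher that meets it first, and average one inequality. The same inequality gives their single-searcher bound. It also gives their factor $1+\kappa$ when each searcher approximates its best marginal gain within a factor $\kappa$. For completeness we prove their submodularity theorem too, by a known one-line identity.

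## I. INTRODUCTION

A team of robots looking for a lost person in a building should reach that person as early as possible. When the map and a probabilistic model of the person's motion are known, choosing the routes is the Multi-robot Efficient Search Path Planning (MESPP) problem of Hollinger and Singh [1]. The number of joint plans is exponential in the size of the team. They therefore use *sequential allocation*, in which each robot in turn adds the path that most improves the plan so far.

The main theorem of [1], its Theorem 3, says that this procedure loses at most a factor of two, apart from an additive term due to the planning horizon. The proof has three parts. A case analysis shows that the objective is submodular. A theorem of Singh et al. [2] turns submodularity into an approximation guarantee. A tail estimate accounts for the horizon.

This paper replaces the first two parts with one observation: *once the target's path is fixed, the optimal team's whole reward is earned by one searcher.* That searcher's path, up to the horizon, was available when the algorithm planned for it. Its reward is therefore at most what the algorithm already held plus what that path would have added. Averaging over the target's path proves the theorem. The argument appears in full as the proof of Theorem 2 and uses no lemma or outside result.

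Our claim of a simpler proof concerns this guarantee. The submodularity statement, taken alone, already has a one-line proof in the literature. We record that proof and do not improve on it.

Section II discusses earlier arguments, and Section III defines the problem. Section IV describes the algorithm and proves its guarantees. Section V compares the proof with the shortest earlier route we know and gives two examples. Section VI concludes. Theorem 1, Corollary 1 and Theorem 3 are numbered as in [1].

## II. RELATED WORK

Sequential allocation is the locally greedy algorithm of Fisher, Nemhauser and Wolsey [3], who proved the factor two for nondecreasing submodular objectives. Singh et al. [2] obtained the factor $1+\kappa$ for path planning with an approximate single-robot solver, extending a result of Blum et al. [4] for additive rewards. Goundan and Schulz [5] studied approximate greedy steps more generally. The journal version of [1] also proceeds through submodularity [6], as does recent work on sequential multi-agent planning [7].

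The case analysis in [1] can be avoided by known means. The MESPP objective is an average of maxima, that is, a facility location function. Such functions are classical examples of submodularity [8], and a one-line verification appears in [9, Example 2.4]. Leskovec et al. [10] proved submodularity for earliest-detection rewards in networks. Combining the one-line verification with the standard greedy analysis gives the shortest earlier proof of the guarantee that we know. We use this combination as the baseline in Section V.

Two older ideas are close to our argument. In greedy analyses of coverage problems, such as that of Chekuri and Kumar [11], an element missed by the algorithm is charged to an optimal set containing it. Selecting the first searcher to meet the target is a real-valued form of this charging. Our inequality (4) is also a variant of the threshold bound $\max_k x_k\le c+\sum_k\max\{x_k-c,0\}$, familiar from dual bounds for facility location [12] and from prophet inequalities [13]. We claim neither device as new. The contribution is to prove the MESPP guarantees directly in this way.

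## III. PROBLEM SETUP

Let $G=(N,E)$ be a finite graph of cells, and let $N'=N\times\{0,1,2,\dots\}$ be the set of time-stamped cells. A path is identified with the set of pairs $(m,t)\in N'$ that it occupies. There are $K\ge1$ searchers. The *feasible paths* of searcher $k$ are the walks from its starting cell, continued forever or until a given final time. Starting cells may differ.

The target follows a random path $Y\subseteq N'$ whose distribution does not depend on the searchers' paths. The Markov assumption of [1] is not needed here.

Fix $R>0$ and $\gamma\in(0,1)$. For $A\subseteq N'$, the realized reward and the objective are

$$
F_Y(A)=\max\{R\gamma^t:(m,t)\in A\cap Y\},\qquad F(A)=\mathbb E\,F_Y(A), \tag{1}
$$

with $\max\emptyset=0$. Thus $F_Y(A)$ is the discounted reward at the first meeting of $A$ with the target. Enlarging $A$ cannot decrease this maximum. The MESPP problem is to choose feasible paths $A_1,\dots,A_K$ maximizing $F(A_1\cup\dots\cup A_K)$.

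**Theorem 1:** *The objective $F$ is nondecreasing and submodular. That is, for all $A\subseteq B\subseteq N'$ and $C\subseteq N'$,*

$$
F(A\cup C)-F(A)\ \ge\ F(B\cup C)-F(B)\ \ge\ 0 .
$$

The proof is in the Appendix. None of our other results uses this theorem.

## IV. ALGORITHM DESCRIPTION

### A. Sequential Allocation

Fix a horizon $d\in\{0,1,2,\dots\}\cup\{\infty\}$. Put $\epsilon=R\gamma^{d+1}$, with $\epsilon=0$ when $d=\infty$. A *horizon-$d$ path* is the part of a feasible path with time stamps at most $d$. The parameter $\kappa\ge1$ measures the quality of the single-searcher solver.

> **Algorithm 1** (sequential allocation [1], [2])
>
> Set $V_0=\emptyset$. For $k=1,\dots,K$, choose a horizon-$d$ path $A_k$ of searcher $k$ and set $V_k=V_{k-1}\cup A_k$. The choice must satisfy
>
> $$F(V_{k-1}\cup B)-F(V_{k-1})\ \le\ \kappa\,\big(F(V_k)-F(V_{k-1})\big) \tag{2}$$
>
> for every horizon-$d$ path $B$ of searcher $k$.

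Condition (2) says that the solver is $\kappa$-approximate for the marginal gain. This is the hypothesis of the result that [1] imports from [2]. An exact maximizer of $F(V_{k-1}\cup B)$ satisfies it with $\kappa=1$.

**Theorem 2:** *Let $O_k$ be any feasible path of searcher $k$, and let $O=O_1\cup\dots\cup O_K$. The output of Algorithm 1 satisfies*

$$
F(O)-\epsilon\ \le\ F(V_{K-1})+\kappa F(V_K)\ \le\ (1+\kappa)F(V_K). \tag{3}
$$

*Proof:* Let $B_k$ be $O_k$ cut off after time $d$, and put

$$
\Delta_k=F_Y(V_{k-1}\cup B_k)-F_Y(V_{k-1})\ \ge\ 0 .
$$

Fix $Y$, and let $O_j$ be a path that meets it first among $O_1,\dots,O_K$ (any of them, if none meets it). Then

$$
F_Y(O)-\epsilon\ \le\ F_Y(B_j)\ \le\ F_Y(V_{j-1})+\Delta_j\ \le\ F_Y(V_{K-1})+\sum_{k=1}^K\Delta_k . \tag{4}
$$

The first step holds because $F_Y(O)=F_Y(O_j)$ and a capture after time $d$ is worth at most $\epsilon$. The other two only enlarge sets and add nonnegative terms.

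The two ends of (4) do not involve $j$. Take their expectations. By (2), $\mathbb E\,\Delta_k\le\kappa\,(F(V_k)-F(V_{k-1}))$, and these bounds sum to $\kappa F(V_K)$. Together with $V_{K-1}\subseteq V_K$, this gives (3). ∎

Write OPT for the supremum of $F(O)$ over all feasible teams, with no planning horizon imposed.

**Corollary 1:** *If each searcher approximates its best marginal gain over all feasible paths within a factor $\kappa$, then $F(V_K)\ge \mathrm{OPT}/(1+\kappa)$.*

*Proof:* Take $d=\infty$ in (3). ∎

### B. Finite-Horizon Planning

For finite $d$, *path enumeration* lists every horizon-$d$ path $B$ of searcher $k$ and returns one that maximizes $F(V_{k-1}\cup B)$. Ties may be broken arbitrarily. The main theorem of [1] concerns this solver.

**Theorem 3:** *For every $K\ge1$, sequential allocation with path enumeration to depth $d$ returns paths satisfying*

$$
F(A_1\cup\dots\cup A_K)\ \ge\ \frac{\mathrm{OPT}-R\gamma^{d+1}}{2}.
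$$

*Proof:* Take $\kappa=1$ in (3). ∎

For $K=1$ the term $F(V_{K-1})$ vanishes, so (3) gives $F(A_1)\ge\mathrm{OPT}-R\gamma^{d+1}$. This is Lemma 1 of [1].

### C. Measurement Incorporation

The proof allows any distribution for $Y$. If the team replans after a measurement, Theorem 2 applies to the new plan, with the clock reset and $Y$ drawn from the posterior distribution. The comparison is with fixed paths under that posterior. We make no claim against policies that adapt to later measurements.

## V. COMPARISON AND EXAMPLES

### A. Comparison with the Standard Proof

Write $F(C\mid A)=F(A\cup C)-F(A)$ and $B=B_1\cup\dots\cup B_K$. In its shortest form, the standard proof first establishes Theorem 1 as in the Appendix. It then argues that

$$
\begin{aligned}
F(O)-\epsilon\le F(B)&\le F(V_K\cup B)\\
&=F(V_K)+\sum_k F(B_k\mid V_K\cup B_1\cup\dots\cup B_{k-1})\\
&\le F(V_K)+\sum_k F(B_k\mid V_{k-1})\\
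&\le(1+\kappa)F(V_K).
\end{aligned}
$$

Both proofs truncate the optimal paths and sum condition (2). Three further steps of the standard proof are absent from ours:

1. proving that marginal gains diminish;
2. merging the two teams and telescoping over the intermediate unions;
3. applying diminishing returns to each term of that sum.

The choice of the index $j$ replaces all three.

Submodularity is not concealed in (4). To see this, take $d=\infty$ and replace $F_Y$ by any bounded, nondecreasing random set function $H_Y$ with $H_Y(\emptyset)=0$. Run Algorithm 1 on $H=\mathbb E\,H_Y$, and choose $j$ to maximize $H_Y(O_j)$. The last two steps of (4) and the averaging are unchanged, and they give

$$
\mathbb E\max_k H_Y(O_k)\ \le\ H(V_{K-1})+\kappa H(V_K).
$$

This holds for rewards that are not submodular, such as one paid only after two sightings of the target. The first-capture rule is needed only to identify the left side with the value of the team $O$. The standard proof is more general in another direction, since it covers every nondecreasing submodular objective.

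### B. Two Examples

*The factor two cannot be lowered.* The usual tight example for greedy allocation can be realized as a search problem. Let $G$ be the path with vertices $s_2,u,s_1,v$ in that order. Searcher $k\in\{1,2\}$ starts at $s_k$, and the target is stationary at $u$ or $v$ with equal probability. Take $d=1$. Searcher 1 may choose $u$, after which searcher 2 can add nothing. Then $F(V_2)=R\gamma/2$, while $\mathrm{OPT}=R\gamma$. Hence $(\mathrm{OPT}-\epsilon)/F(V_2)=2(1-\gamma)$, which tends to $2$ as $\gamma\to0$.

*The factor $\kappa$ must refer to the marginal gain.* Start $K$ searchers at the center of a star with $K$ leaves. Place a stationary target at a uniformly random leaf, and end the search at time 1. If every searcher visits the same leaf, each choice maximizes the total $F(V_{k-1}\cup B)$ within a factor two. Yet the team earns only $\mathrm{OPT}/K$, which is below $\mathrm{OPT}/3$ for $K\ge4$. Corollary 1 would therefore be false if $\kappa$ referred to the total reward.

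## VI. CONCLUSION AND FUTURE WORK

The three MESPP performance bounds of Hollinger and Singh are special cases of (3). That inequality follows by averaging a statement about the one optimal searcher that reaches the target first, so the guarantees can be proved without introducing submodularity. A natural next question is whether a similarly direct argument can compare repeated replanning with an optimal policy that adapts to measurements.

## APPENDIX: PROOF OF THEOREM 1

This is the standard facility location argument [8], [9, Example 2.4].

*Proof:* By (1), $F_Y(A\cup C)=\max\{F_Y(A),F_Y(C)\}$. Therefore

$$
F(A\cup C)-F(A)=\mathbb E\,\max\{0,\ F_Y(C)-F_Y(A)\}.
$$

The right side is nonnegative. It cannot increase when $A$ is enlarged, because $F_Y(A)$ cannot decrease. ∎
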